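\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\law}{Law}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\err}{\mathcal{E}}

\title{The Error Bound for the Monte Carlo F\"ollmer Flow:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Ding, Jiao, Lu, Yang and Yuan on sampling with the F\"ollmer flow. It asserts a Wasserstein-2 error of order $(d/K^2)^{1/3}+d/(KM)$ for $K$ Euler steps with $M$ Monte Carlo samples each. This statement is false as printed: for a target satisfying all its hypotheses, an error of order $1/M$ persists as $K\to\infty$. We give a short proof of the corrected statement, under fewer hypotheses. For the velocity estimator analyzed in the original proof, the error is $\mathcal O(\varepsilon+\sqrt d/K+1/M)$ for every truncation $\varepsilon\in[0,1/2)$. For the gradient-free estimator of the original algorithm, the same bound holds with the extra term $\sqrt{d/(KM)}$. The argument rests on one Gr\"onwall recursion and one identity for ratio estimators. In each fixed dimension it recovers the printed bound on the whole range of $(K,M)$ where that bound is true.
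\end{abstract}

\noindent\textbf{Key words.} Sampling, F\"ollmer flow, Euler's method, ratio estimator, Wasserstein-2 bound

\noindent\textbf{AMS subject classifications.} 65C05, 65L70, 62D05

\section{Introduction}
Drawing samples from a density known up to a constant is a basic problem of computational statistics. Markov chain methods solve it in the limit of long times. Transport methods instead move a Gaussian sample to the target in finite time, so that their error is entirely numerical.

Ding, Jiao, Lu, Yang and Yuan \cite{Ding} proposed such a method. They discretize the F\"ollmer flow in $\R^d$ by $K$ Euler steps on $[\varepsilon,1-\varepsilon]$, and estimate each velocity from $M$ Gaussian samples. Let $\err$ be the Wasserstein-2 distance from the law of the output to the target. Their main result \cite[Theorem 16]{Ding} states that, for $\varepsilon$ of order $(d/K^2)^{1/3}$,
\begin{equation}\label{eq:printed}
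\err\le\mathcal O\Big(\sqrt[3]{d/K^2}\Big)+\mathcal O\Big(\frac d{KM}\Big).
\end{equation}
This would give convergence as $K\to\infty$ with $M$ fixed. However, the estimated velocity is a ratio of sample means, and refining the grid does not remove its bias. Thus \eqref{eq:printed} cannot be proved as it stands, and a simpler proof has to begin by repairing it.

\subsection*{Contributions}
Two estimators occur in \cite{Ding}. The algorithm is defined with a gradient-free one, which we call the Stein estimator, while the proof treats one that uses gradients. We cover both.
\begin{itemize}
\item We prove a corrected bound (Theorem~\ref{thm:main}). It is of first order in the step size, and needs neither truncation nor the convexity hypotheses of \cite{Ding}.
\item We deduce that \eqref{eq:printed} holds verbatim when $M\ge K$. For all $M$, it holds after adding $\mathcal O(1/M)$, with one qualification: for the Stein estimator with $K<d^2$, our added term carries a factor $(d^2/K)^{1/3}$ (Corollary~\ref{cor:main}).
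\item We show that a term of order $1/M$ is necessary for both estimators (Theorem~\ref{thm:lower}).
\end{itemize}
The part that replaces \cite[Appendix B]{Ding} consists of Lemmas~\ref{lem:V}, \ref{lem:euler} and \ref{lem:mc} and the few lines of Appendix~\ref{app:overall}. It compares the sampler directly with the flow. The intermediate Euler scheme, the second recursion, the time derivative of the velocity, the Taylor remainder and the optimization over $\varepsilon$ all disappear.

\subsection*{Related work}
Dai et al.\ \cite{Dai} studied the well-posedness of the F\"ollmer flow, which is an instance of the stochastic interpolants of Albergo et al.\ \cite{Albergo}. Huang et al.\ \cite{Huang} introduced the analogous diffusion sampler and both estimators. The quotient estimate in Lemma~\ref{lem:V} is the one used in \cite{Huang,Ding}. Meng and Wang \cite{Meng} obtained first-order Wasserstein bounds for Euler's method on the F\"ollmer flow. Wang and Zhang \cite{WZ1} obtained first order for the diffusion sampler, using that the time singularity of the drift is integrable. Our telescoping sum is a form of the same observation.

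The closest result on the Monte Carlo error is also due to Wang and Zhang \cite{WZ2}. For the diffusion sampler with the gradient estimator, they use the $1/M$ bias to prove a total variation bound $\mathcal O(d\log K/K+d/M)$. Their proof uses the Kolmogorov equation, the Bismut--Elworthy--Li formula and four derivatives of the density ratio. Ren, He and Ouyang \cite{Ren} pointed out that bounds for the gradient estimator do not cover the gradient-free one, whose variance blows up at the final time.

The $1/M$ bias of a self-normalized estimator and the identity behind it are classical; see Agapiou et al.\ \cite{Agapiou}. Treating the bias and the centered noise of a random drift separately is standard in stochastic approximation. For generative samplers with random drifts, see \cite{Arsenyan,Tang,DDIM}. We claim no novelty for these tools. We know of no earlier correction of \eqref{eq:printed}, and of no argument for it other than that of \cite{Ding}.

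\subsection*{Organization}
Sections~\ref{sec:flow} and \ref{sec:scheme} describe the flow and the scheme. Section~\ref{sec:error} states the results, and Section~\ref{sec:conclusions} concludes. Well-posedness is proved in Appendix~\ref{app:flow}, the upper bounds in Appendix~\ref{app:upper}, and the lower bound in Appendix~\ref{app:lower}. No result of \cite{Ding} is used.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and $\|Y\|=(\E|Y|^2)^{1/2}$, so that $\W(\law(Y),\law(Y'))\le\|Y-Y'\|$. The standard Gaussian measure is $\gamma_d$, its density is $\varphi$, and $Z\sim\gamma_d$. The target is $\nu$, and $r=\mathrm d\nu/\mathrm d\gamma_d$. We put $s_t=\sqrt{1-t^2}$. A bar denotes an average over $j=1,\dots,M$.

\subsection{Preliminaries}
We keep only two hypotheses of \cite{Ding}, namely Conditions 14 and 15 there.

\begin{condition}\label{c:lip}
Both $r$ and $\nabla r$ are $\gamma$-Lipschitz.
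\end{condition}
\begin{condition}\label{c:low}
The ratio $r$ is bounded below by a constant $\xi>0$.
\end{condition}

They are assumed throughout. Set $C=\gamma/\xi$ and $L=C+C^2$. The symbol $\lesssim$ hides a factor that depends only on $C$.

We use Gaussian integration by parts, $\E[Zf(Z)]=\E\nabla f(Z)$ for Lipschitz $f$, and the Gaussian Poincar\'e inequality, $\var f(Z)\le\E|\nabla f(Z)|^2$ for $f\in C^1$ \cite[Theorem 3.20]{BLM}. Suppose $|\nabla f|\le\lambda$ and let $F=f(Z)-\E f(Z)$. Applying the inequality to $F$ and to $F^2$ gives $\E F^2\le\lambda^2$ and $\E F^4\le5\lambda^4$. By Cauchy--Schwarz and $3\cdot5\le 2^4$,
\begin{equation}\label{eq:poincare}
\|F\|\le\lambda,\qquad \|\zeta F\|\le2\lambda
\end{equation}
for every $\zeta\sim N(0,1)$, whether or not it is independent of $Z$.

\section{F\"ollmer flow}\label{sec:flow}
For $t\in[0,1]$ and $x\in\R^d$, let
\[
u(t,x)=\E\,r(tx+s_tZ),\qquad g(t,x)=\E\,\nabla r(tx+s_tZ),\qquad V=g/u .
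\]
This is the velocity field in the form \cite[(3.2)]{Ding}. The F\"ollmer flow solves
\begin{equation}\label{eq:ode}
\frac{\mathrm dX_t}{\mathrm dt}=V(t,X_t),\qquad X_0\sim\gamma_d .
\end{equation}

\begin{proposition}[Well-posedness]\label{prop:flow}
Equation \eqref{eq:ode} has a unique solution on $[0,1]$. The law of $X_t$ is that of $tX+s_tZ$, where $X\sim\nu$ is independent of $Z$. In particular, $X_1\sim\nu$.
\end{proposition}

\begin{remark}[Preconditioning]
As in the analysis of \cite{Ding}, we start from $\gamma_d$. A start from $N(\mu,AA^\top)$ with $A$ invertible reduces to this case by the substitution $x=\mu+Ay$. It multiplies $\gamma$ by at most $\max\{\|A\|_{\rm op},\|A\|_{\rm op}^2\}$ and the final error by at most $\|A\|_{\rm op}$.
\end{remark}

\section{Numerical scheme}\label{sec:scheme}
\subsection{Velocity field}
Take a batch of independent $Z_1,\dots,Z_M\sim\gamma_d$, and put $W_j=tx+s_tZ_j$ and $R_j=r(W_j)$. The \emph{gradient estimator} and, for $t<1$, the \emph{Stein estimator} are
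\[
\tilde V^{\rm G}(t,x)=\frac{\sum_j\nabla r(W_j)}{\sum_jR_j},\qquad
\tilde V^{\rm S}(t,x)=\frac{\sum_jZ_jR_j}{s_t\sum_jR_j}.
\]
The first is analyzed in \cite[Appendix B.3]{Ding}. The second is \cite[(3.4)]{Ding}, and is based on the identity $\E[Z_jR_j]=s_t\,g(t,x)$.

\subsection{Euler's method}
Let $\varepsilon\in[0,1/2)$, $h=(1-2\varepsilon)/K$ and $t_k=\varepsilon+kh$. The sampler is
\begin{equation}\label{eq:scheme}
Y_0=X_0,\qquad Y_{k+1}=Y_k+h\tilde V_k(t_k,Y_k),\qquad 0\le k<K,
\end{equation}
where $\tilde V_k$ is the chosen estimator computed from the $k$-th batch. The output $Y_K$ is denoted $\tilde Y_{1-\varepsilon}$ in \cite{Ding}. The batches are independent of each other and of $X_0$. This is implicit in \cite{Ding}, where an estimate for fixed $x$ is applied at $x=Y_k$.

\section{Error analysis}\label{sec:error}
Write
\[
\err=\W(\law(Y_K),\law(X_1)),\qquad \delta=\min\{1,\sqrt d/K\},\qquad \omega=\sqrt[3]{d/K^2},
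\]
and note that $1/K\le\delta\le\omega$. Our main result and its corollary are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:main}
Under Conditions \ref{c:lip} and \ref{c:low}, for all $d,K,M\ge1$ and $\varepsilon\in[0,1/2)$,
\begin{align}
\err&\lesssim\varepsilon+\delta+\frac1M&&\text{for the gradient estimator,}\label{eq:mainG}\\
\err&\lesssim\varepsilon+\delta+\frac1M+\sqrt{\frac d{KM}}&&\text{for the Stein estimator.}\label{eq:mainS}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose in addition that $\varepsilon\lesssim\omega$.
\begin{enumerate}
\item[(a)] For the gradient estimator, $\err\lesssim\omega+1/M$. For the Stein estimator, $\err\lesssim\omega+\max\{1,(d^2/K)^{1/3}\}/M$.
\item[(b)] For both estimators, $\err^2\lesssim\omega+d/(KM)+1/M^2$.
\item[(c)] For both estimators, $\err\lesssim\omega+d/(KM)$ whenever $M\ge K$.
\end{enumerate}
\end{corollary}

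We include (b) because the computations in \cite{Ding} concern mean squares, so \eqref{eq:printed} may have been intended as a bound on $\err^2$. It needs correction under either reading. With $x^{(1)}$ the first coordinate, consider
\begin{equation}\label{eq:example}
r(x)=1+a\sin x^{(1)},\qquad 0<a\le1/4 .
\end{equation}
Conditions \ref{c:lip} and \ref{c:low} hold with $\gamma=a$ and $\xi=1-a$. All moments of $\nu$ are finite, and the Hessian of $-\log(r\varphi)$ lies between $\frac12\mathrm I_d$ and $\frac32\mathrm I_d$. Hence the remaining hypotheses \cite[Conditions 3--5]{Ding} hold too. For $M=1$ we have $\tilde V^{\rm S}=Z_1/s_t$, so $\E Y_K=0$, even if one batch is reused at every step. But the mean of $\nu$ has length $ae^{-1/2}$. Thus $\err\ge ae^{-1/2}$ for all $K$, contradicting \eqref{eq:printed}. Neither a larger fixed $M$ nor the other estimator avoids this.

\begin{theorem}[Lower bound]\label{thm:lower}
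There are absolute constants $a\in(0,1/4]$ and $c_0,c_1>0$ such that, for the target \eqref{eq:example}, both estimators, and all $d,K,M,\varepsilon$,
\[
\err\ge\frac{c_0}M-c_1\Big(\varepsilon+\frac{1+\log K}K\Big).
\]
\end{theorem}

Fix $d$, allow constants to depend on it, and take $\varepsilon\lesssim\omega$. By Corollary~\ref{cor:main}(a) and Theorem~\ref{thm:lower}, the bound \eqref{eq:printed} holds for all admissible targets along a family of pairs $(K,M)$ if and only if $M/K^{2/3}$ stays bounded away from zero.

\begin{remark}
The faulty step in \cite{Ding} is the induction that closes the Monte Carlo estimate in Appendix B.3 there. A geometric sum of order $1/h$ multiplies $(h+h^2)d/M$. The product has order $d/M$, but is recorded as $\mathcal O(d/(KM))$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
Refining the time grid averages out the fluctuations of the Monte Carlo velocity but leaves its bias. Separating the two gives a short error analysis and identifies the missing term $1/M$. We have not shown that the dependence on $d$ is optimal. In particular, we do not know whether the factor $(d^2/K)^{1/3}$ in Corollary~\ref{cor:main}(a) is needed when $K<d^2$.

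\appendix
\section{Well-posedness}\label{app:flow}
\subsection{Lipschitz property of the velocity}

\begin{lemma}\label{lem:V}
For all $t,t'\in[0,1]$ and $x,x'\in\R^d$,
\[
|V(t,x)|\le C,\qquad |V(t,x)-V(t',x')|\le L\big(|tx-t'x'|+\sqrt d\,|s_t-s_{t'}|\big).
\]
\end{lemma}
\begin{proof}
We have $|g|\le\gamma$ and $u\ge\xi$. Let primes denote values at $(t',x')$. Both $|g-g'|$ and $|u-u'|$ are at most $\gamma\,\E|tx-t'x'+(s_t-s_{t'})Z|$, and $V-V'=[(g-g')-(u-u')V']/u$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:flow}}
The argument is standard. Existence and uniqueness follow from Lemma~\ref{lem:V} and the Picard--Lindel\"of theorem. If $Z'$ is an independent copy of $Z$, the pair $(Z',tZ'+s_tZ)$ is exchangeable. So $\E[f(Z')u(t,Z')]=\E[r(Z')f(tZ'+s_tZ)]$ for bounded $f$, which says that $p_t=u(t,\cdot)\varphi$ is the density of $tX+s_tZ$.

For $t<1$, the Gaussian convolutions $u$ and $g$ are smooth, and integration by parts gives
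\[
\partial_tu=\langle x,g\rangle-\frac t{s_t}\E\langle Z,\nabla r(tx+s_tZ)\rangle=\langle x,g\rangle-\nabla\cdot g .
\]
Multiplying by $\varphi$ yields $\partial_tp_t+\nabla\cdot(p_tV)=0$. By Liouville's formula, the flow map $\Phi_t$ satisfies $p_t(\Phi_t(x))\det\nabla\Phi_t(x)=p_0(x)=\varphi(x)$. Hence $X_t$ has density $p_t$ for $t<1$. Letting $t\to1$ gives $X_1\sim\nu$.\qed

\section{Convergence of the Monte Carlo scheme}\label{app:upper}
\subsection{Euler's method}
Collect the Monte Carlo errors in $P_n=h\sum_{k<n}(\tilde V_k-V)(t_k,Y_k)$, so that
\begin{equation}\label{eq:perturbed}
Y_n-P_n=X_0+h\sum_{k<n}V(t_k,Y_k).
\end{equation}

\begin{lemma}[Stability]\label{lem:euler}
For either estimator,
\begin{equation}\label{eq:stab}
\|Y_K-P_K-X_1\|\le e^L\Big(2C\varepsilon+2L(\sqrt d+C)h+Lh\sum_{k<K}\|P_k\|\Big).
\end{equation}
The left side is also at most $2C$, and hence is $\lesssim\varepsilon+\delta+h\sum_{k<K}\|P_k\|$.
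\end{lemma}
\begin{proof}
Let $D_k=Y_k-P_k-X_{t_k}$. Then
\[
D_{k+1}=D_k+\int_{t_k}^{t_{k+1}}\big[V(t_k,Y_k)-V(t,X_t)\big]\,\mathrm dt .
\]
The flow has speed at most $C$, so for $t\in[t_k,t_{k+1}]$,
\[
|t_kY_k-tX_t|\le|Y_k-X_t|+h|X_t|\le|D_k|+|P_k|+h(|X_0|+2C).
\]
Since $s_t$ is decreasing, Lemma~\ref{lem:V} gives
\[
\|D_{k+1}\|\le(1+Lh)\|D_k\|+Lh\Big(\|P_k\|+h(\sqrt d+2C)+\sqrt d\,(s_{t_k}-s_{t_{k+1}})\Big).
\]
Iterate, using $Kh\le1$, $(1+Lh)^K\le e^L$ and $\sum_k(s_{t_k}-s_{t_{k+1}})\le1$. As $|D_0|$ and $|X_1-X_{t_K}|$ are at most $C\varepsilon$, we get \eqref{eq:stab}. Finally, $Y_K-P_K$ and $X_1$ both lie within $C$ of $X_0$.
\end{proof}

\subsection{Monte Carlo approximation error}
Fix $(t,x)$ and omit it from the notation. The mean $\bar R$ is at least $\xi$, has expectation $u$, and is a $(\gamma s_t/\sqrt M)$-Lipschitz function of $(Z_1,\dots,Z_M)$. For any centered square-integrable $N$, \eqref{eq:poincare} therefore gives
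\begin{equation}\label{eq:ratio}
\E\frac N{\bar R}=-\E\frac{N(\bar R-u)}{u\bar R},\qquad\text{and so}\qquad
\Big|\E\frac N{\bar R}\Big|\le\frac{C\,\|N\|}{\xi\sqrt M}.
\end{equation}

\begin{lemma}\label{lem:mc}
The error $\Delta=\tilde V^{\rm G}-V$ satisfies $\|\Delta\|\le L/\sqrt M$ and $|\E\Delta|\le CL/M$.
\end{lemma}
\begin{proof}
We have $\Delta=\bar N/\bar R$, where the vectors $N_j=(\nabla r(W_j)-g)-V(R_j-u)$ are independent and centered. Since $\|N_j\|\le\gamma+C\gamma=\xi L$, we get $\|\bar N\|\le\xi L/\sqrt M$. Now use $\bar R\ge\xi$ and \eqref{eq:ratio}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} for the gradient estimator}\label{app:overall}
Let $\Delta_k$ be $\Delta(t_k,Y_k)$ computed from the $k$-th batch, and let $b(t,x)=\E\Delta(t,x)$. That batch is independent of the past, so the $\Delta_k-b(t_k,Y_k)$ are martingale differences and are orthogonal in $L^2$. Hence, for $n\le K$,
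\begin{equation}\label{eq:mart}
\Big\|h\sum_{k<n}\Delta_k-h\sum_{k<n}b(t_k,Y_k)\Big\|\le\frac1{\sqrt K}\sup_{t,x}\|\Delta(t,x)\| .
\end{equation}
By Lemma~\ref{lem:mc},
\[
\|P_n\|\le\frac{CL}M+\frac L{\sqrt{KM}}\lesssim\frac1M+\frac1K .
\]
Lemma~\ref{lem:euler} now gives $\err\le\|Y_K-X_1\|\lesssim\varepsilon+\delta+1/M$, which is \eqref{eq:mainG}.\qed

\subsection{Proof of Theorem \ref{thm:main} for the Stein estimator}
The same argument applies once we split off the singular term $\bar Z/s_t$, which is Gaussian and does not depend on $x$.

\begin{lemma}\label{lem:stein}
For $t<1$, the error $\Delta=\tilde V^{\rm S}-V-\bar Z/s_t$ satisfies $\|\Delta\|\le4L\sqrt{d/M}$ and $|\E\Delta|\le2C(L+1)/M$.
\end{lemma}
\begin{proof}
Expanding both sides verifies that
\begin{equation}\label{eq:stein}
\Delta=\frac{\bar N}{\bar R}-\frac{\bar Z(\bar R-u)}{s_t\bar R},\qquad
N_j=\Big(\frac{Z_j(R_j-u)}{s_t}-g\Big)-V(R_j-u).
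\end{equation}
The $N_j$ are independent and centered. For a unit vector $v$, \eqref{eq:poincare} gives
\[
\|\langle v,\bar N\rangle\|\le\frac{2\gamma+C\gamma}{\sqrt M}\le\frac{2\xi L}{\sqrt M},\qquad
\|\langle v,\bar Z\rangle(\bar R-u)\|\le\frac{2\gamma s_t}M .
\]
Hence $\|\langle v,\Delta\rangle\|\le4L/\sqrt M$ and, by \eqref{eq:ratio}, $|\E\langle v,\Delta\rangle|\le(2CL+2C)/M$. Sum the square of the first bound over an orthonormal basis, and take the supremum of the second over $v$.
\end{proof}

With this $\Delta$ we have $P_n=G_n+h\sum_{k<n}\Delta_k$, where $G_n$ is the sum of the terms $h\bar Z/s_{t_k}$ from the batches $k<n$. The vector $G_n$ is independent of $X_0$ and has law $N(0,\sigma_n^2\mathrm I_d)$. Since $s_{t_k}^2\ge1-t_k\ge(K-k)h$,
\begin{equation}\label{eq:sigma}
\sigma_n^2=\frac{h^2}M\sum_{k<n}\frac1{s_{t_k}^2}\le\frac1{KM}\sum_{k<n}\frac1{K-k}\le\frac{1+\log K}{KM}\le\frac2{\sqrt{KM}} .
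\end{equation}
When the first upper bound is summed over $n<K$, each $k$ occurs fewer than $K-k$ times. So $h\sum_{n<K}\sigma_n^2\le1/(KM)$, and $h\sum_{n<K}\|G_n\|\le\sqrt{d/(KM)}$ by Cauchy--Schwarz. Inequality \eqref{eq:mart} holds for the present $\Delta$ by the same proof. Together with Lemmas~\ref{lem:euler} and \ref{lem:stein}, it yields
\[
\|Y_K-(X_1+G_K)\|\lesssim\varepsilon+\delta+\frac1M+\sqrt{\frac d{KM}} .
\]

It remains to remove $G_K$. We do so by transport along the flow, in the spirit of Otto and Villani \cite{OV}. Put $\tau=(1+\sigma_K^2)^{-1/2}$, so that $s_\tau/\tau=\sigma_K$. By Proposition~\ref{prop:flow}, $X_1+G_K$ has the law of $X_\tau/\tau$. Since $1-\tau\le1/\tau-1\le\sigma_K^2$,
\[
\|X_\tau/\tau-X_1\|\le(1/\tau-1)\|X_\tau\|+C(1-\tau)\le\sigma_K^2(\sqrt d+2C)\lesssim\sqrt{\frac d{KM}} .
\]
The triangle inequality for $\W$ gives \eqref{eq:mainS}.\qed

\subsection{Proof of Corollary \ref{cor:main}}
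Let $q=d/(KM)$ and recall that $\delta\le\omega$. For (a), use $\sqrt q\le\omega+q/\omega$ and $q/\omega=(d^2/K)^{1/3}/M$. For (b), square the bounds of Theorem~\ref{thm:main} and use $\varepsilon,\delta\le1$. For (c), $M\ge K$ gives $1/M\le\delta$. It also gives $\sqrt q\le\delta$ if $q\le1$, while $\sqrt q\le q$ otherwise.\qed

\section{Lower bound}\label{app:lower}
We prove Theorem~\ref{thm:lower}. For the target \eqref{eq:example}, the first coordinate of \eqref{eq:scheme} follows the one-dimensional scheme. Projection does not increase $\W$, so we may take $d=1$. In this appendix $\mathcal O(\cdot)$ has absolute constants, and for random variables it refers to $\|\cdot\|$ unless stated otherwise. Both $C$ and $L$ are $\mathcal O(a)$.

\subsection{The bias}
For both estimators, $b=\E\Delta=\E\tilde V-V$. Note that $1/u$ and $1/\bar R$ are $1+\mathcal O(a)$ pointwise.

For the gradient estimator, $\bar N$ and $\bar R-u$ are $\mathcal O(a/\sqrt M)$. So \eqref{eq:ratio} gives
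\[
b=-\frac{\cov(N_1,R_1)}M+\mathcal O\Big(\frac{a^3}M\Big)
=-\frac{a^2}M\cov(\cos W_1,\sin W_1)+\mathcal O\Big(\frac{a^3}M\Big).
\]
For the Stein estimator, the first term of \eqref{eq:stein} has mean $\mathcal O(a^2/M)$ by \eqref{eq:ratio}, and $\bar Z(\bar R-u)/s_t=\mathcal O(a/M)$. So
\[
b=-\frac{\E[\bar Z(\bar R-u)]}{s_t}+\mathcal O\Big(\frac{a^2}M\Big)
=-\frac aM\,\E\cos W_1+\mathcal O\Big(\frac{a^2}M\Big).
\]
As $W_1\sim N(tx,s_t^2)$, we obtain $b=\lambda\,(\beta+\mathcal O(a))$ uniformly in $(t,x)$, where
\begin{align*}
\lambda&=a^2/M,&\beta(t,x)&=\tfrac12\big(e^{-s_t^2}-e^{-2s_t^2}\big)\sin(2tx)&&\text{(gradient)},\\
\lambda&=a/M,&\beta(t,x)&=-e^{-s_t^2/2}\cos(tx)&&\text{(Stein)}.
\end{align*}

\subsection{Its effect on the output}
Put $\ell=1+\log K$ and $\rho=\varepsilon+1/K+\sqrt{\ell/(KM)}$. By \eqref{eq:mart} and \eqref{eq:sigma},
\[
P_n=\lambda h\sum_{k<n}\beta(t_k,Y_k)+\mathcal O(a\lambda+\rho).
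\]
In particular, $P_n=\mathcal O(\lambda+\rho)$. Then \eqref{eq:perturbed} gives $Y_k=X_0+\mathcal O(a+\rho)$, and \eqref{eq:stab} gives $Y_K-X_1=P_K+\mathcal O(a\lambda+\rho)$. The functions $\beta$, $\partial_x\beta$ and $\partial_t\beta/(1+|x|)$ are bounded. Replacing $Y_k$ by $X_0$, and the Riemann sum by an integral, therefore gives
\[
Y_K-X_1=\lambda B+\mathcal O(a\lambda+\rho),\qquad B=\int_0^1\beta(t,X_0)\,\mathrm dt .
\]

For the Stein estimator, we use $\err\ge|\E(Y_K-X_1)|$ and $\E B=-e^{-1/2}$. For the gradient estimator, note that $\|X_1\|^2=\E[Z^2(1+a\sin Z)]=1$ and $X_1=X_0+\mathcal O(a)$. Hence
\[
\err\ge\|Y_K\|-\|X_1\|\ge\E[(Y_K-X_1)X_1]=\lambda\,\E[X_0B]+\mathcal O(a\lambda+\rho),
\]
where
\[
\E[X_0B]=\int_0^1te^{-2t^2}\big(e^{-s_t^2}-e^{-2s_t^2}\big)\,\mathrm dt>0 .
\]
In both cases $\err\ge\lambda(\kappa-ca)-c\rho$ for absolute constants $\kappa,c>0$. Fix $a=\min\{1/4,\kappa/(2c)\}$ and $c_0=\kappa a^2/4$. Since $\lambda\ge a^2/M$, we get $\err\ge2c_0/M-c\rho$. The inequality $c\sqrt{\ell/(KM)}\le c_0/M+c^2\ell/(4c_0K)$ completes the proof.\qed

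\end{document}
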